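# Decision Robust Efficiency Is $\Pi_3^p$-Hard for Two Euclidean Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a solution of a multiobjective problem can be implemented only up to a tolerance, decisions are compared by their sets of possible outcomes. This leads to *decision robust efficiency*, which for linear objectives reduces to ordinary efficiency. We prove that recognizing a decision robust efficient solution is hard for $\Pi_3^p$, the third level of the polynomial hierarchy, when the objectives are the Euclidean distances to two points of $\mathbb R^n$, the perturbation set is a cube, and there are no constraints. The problem is $\Pi_3^p$-complete for one explicit sequence of pairs of points of growing dimension, and it stays hard when the tolerance is arbitrarily small compared with their distance. Unless the hierarchy collapses, the robust counterpart therefore has no exact deterministic reformulation of polynomial size and polynomial bit precision, even with semi-infinite constraints and free scalarization parameters. For $k$ squared distances, a cube, and data bounded by $R$, we give an algorithm that reaches additive accuracy $\delta$ in time $(nR/\delta)^{O(k)}$, up to a polynomial in the input length. The order of the exponent is optimal under the Exponential Time Hypothesis. For unbounded $k$, the approximate problem is $\Pi_3^p$-complete with polynomially bounded data.

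## 1 Introduction

A computed decision $x$ is often realized as $x+z$, where $z$ is an unknown element of a perturbation set $Z$. Eichfelder, Krüger and Schöbel [EKS17] studied this *decision uncertainty* for a vector-valued objective $f$. Following the set-based minmax approach of [EIS14], they call $x$ decision robust efficient if there is no other decision each of whose outcomes is better than some outcome of $x$.

For linear $f$, they proved that these solutions are the efficient solutions of a deterministic problem [EKS17, Theorem 28]. They also suggested looking for further structured classes that admit specific solution techniques. Since then, a branch and bound method for decision uncertainty has been developed in [ENR20]. Scalarizations of set-based robust problems are treated in [EIS14, BF17]. In [EQR22] and [EQ22], set-valued problems are replaced by families of deterministic multiobjective problems, which are semi-infinite in the robust case and exact under additional assumptions.

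One might expect convex problems to be the next tractable class. Convexity passes to the set-valued objective [EKS17, Proposition 14], and a decision can do no more than translate the set $Z$. We show that this expectation fails for the problem

$$\min_{v\in\mathbb R^n}\ \big(\|v-a^1\|^2,\dots,\|v-a^k\|^2\big),\qquad Z=[-\varepsilon,\varepsilon]^n. \tag{LOC}$$

This is the point-objective location problem with *sites* $a^1,\dots,a^k$ and the same tolerance in each coordinate. Without uncertainty, its efficient set is the convex hull of the sites.

Our main result, Theorem 8, states that for $k=2$ and growing $n$ it is $\Pi_3^p$-hard to decide whether a given point is decision robust efficient. Thus all three quantifiers in the definition are needed, unless the polynomial hierarchy collapses. The same holds for one linear objective together with $\|v\|^2$, which is the type of objective used for illustration in [EKS17, Example 34]. We prove membership in $\Pi_3^p$ for sites that are within $\varepsilon$ of each other in every coordinate, and for arbitrary sites if an accuracy is prescribed in binary.

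Section 2 contains the definitions and these upper bounds. The main result is proven in Section 3. Section 4 relates it to the literature and derives its consequence for reformulations. In Section 5 we determine how the complexity of approximate solutions of (LOC) depends on the number of objectives.

## 2 Decision Robust Efficiency for Location Problems

Throughout, $\|\cdot\|$ is the Euclidean norm and $K=\mathbb R^k_+$. The relations $\le$ and $<$ between vectors are meant in every component. We write $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector, and $S(w)$ for the sum of the entries of $w$. For a family $(c_j)$ and an index set $J$ we put $c(J)=\sum_{j\in J}c_j$. Input data are rational and encoded in binary.

A problem belongs to $\Pi_3^p$ if its yes-instances are described by a polynomial-time predicate preceded by quantifiers $\forall\exists\forall$ over strings of polynomial length. The complements of these problems form $\Sigma_3^p$.

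### 2.1 Exact and Approximate Solutions

Let $f\colon\mathbb R^n\to\mathbb R^k$ be continuous, let $\Omega\subseteq\mathbb R^n$ be closed, and let $Z\ni0$ be compact. Put $X=\{x\mid \{x\}+Z\subseteq\Omega\}$ and $f_Z(x)=\{f(x+z)\mid z\in Z\}$. Except in Section 5.1, we take $\Omega=X=\mathbb R^n$.

**Definition 1** ([EKS17])**.** *A point $x\in X$ is* decision robust [weakly/·/strictly] efficient *if no $y\in X\setminus\{x\}$ satisfies*

$$f_Z(y)\subseteq f_Z(x)-[\operatorname{int}(K)\,/\,K\setminus\{0\}\,/\,K]. \tag{1}$$

These notions do not change when a strictly increasing function is applied to an objective. In particular, distances and squared distances give the same solutions.

**Definition 2.** *The* margin *of $y$ over $x$ and the* gap *of $x$ are*

$$\gamma(x,y)=\min_{z\in Z}\max_{z'\in Z}\min_{i}\big(f_i(x+z')-f_i(y+z)\big),\qquad \Gamma(x)=\sup_{y\in X}\gamma(x,y).$$

The margin is the largest $\gamma$ with $f_Z(y)+\{\gamma\mathbf 1\}\subseteq f_Z(x)-K$. Hence $\gamma(x,x)=0$ and

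$$\gamma(x,y')\ge\gamma(x,y)+\gamma(y,y'). \tag{2}$$

By compactness of $Z$, the point $x$ is decision robust weakly efficient if and only if $\Gamma(x)=0$. The condition $\Gamma(x)\le\delta$ is the analogue, for the relation (1), of $\delta$-weak minimality in [EQR22].

For (LOC), let $R\ge2$ be an integer bounding $\varepsilon$, $\|x\|_\infty$ and all $\|a^i\|_\infty$. If $\gamma(x,y)\ge0$, then $\|y-a^1\|\le3R\sqrt n$. The supremum defining $\Gamma(x)$ is therefore attained in

$$Y=[-4nR,4nR]^n .$$

### 2.2 Upper Bounds

We call the sites *clustered* if $\|a^i-a^l\|_\infty\le\varepsilon$ for all $i,l$. In this case only the vertices of $Z$ matter.

**Lemma 3.** *Let the sites be clustered. For all $x\in\mathbb R^n$ and $z\in Z$ there is a vertex $z'$ of $Z$ with $f(x+z)\le f(x+z')$.*

*Proof.* Replacing $z_j$ by $\varepsilon$ does not decrease $f_i$ if $a^i_j\le x_j+(z_j+\varepsilon)/2$. Replacing it by $-\varepsilon$ does not decrease $f_i$ if $a^i_j\ge x_j+(z_j-\varepsilon)/2$. The two thresholds differ by $\varepsilon$, so one of the two conditions holds for all $i$ simultaneously. Treat the coordinates one after another. □

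**Proposition 4.** *Consider* (LOC) *with $k$ part of the input.*

*(a) For clustered sites, deciding whether $x$ is decision robust [weakly/·/strictly] efficient belongs to $\Pi_3^p$.*

*(b) For arbitrary sites and an additional input $\delta>0$, there is a $\Pi_3^p$ predicate that is true if $\Gamma(x)=0$ and false if $\Gamma(x)\ge\delta$.*

*Proof.* (a) By Lemma 3, relation (1) holds if and only if for every vertex $z$ there is a vertex $z'$ with $f(x+z')-f(y+z)\in[\operatorname{int}(K)/K\setminus\{0\}/K]$. It remains to show that $y$ can be chosen with polynomial encoding length.

Let $y\ne x$ satisfy (1), fix a corresponding choice $z\mapsto z'(z)$, and put

$$\Psi(v)=\max_{z\text{ vertex}}\ \max_i\ \big(f_i(v+z)-f_i(x+z'(z))\big).$$

This function is $\|v\|^2$ plus a maximum of affine functions, each of polynomial encoding length. It has a unique minimizer $y^*$. By the optimality condition and Carathéodory's theorem, $y^*$ remains the unique minimizer when at most $n+1$ suitable affine functions are kept. So $y^*$ is determined by a convex quadratic program of polynomial size and is rational of polynomial length.

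We have $\Psi(y^*)\le\Psi(y)\le0$. If $\Psi(y^*)=0$, then $y=y^*$. If $\Psi(y^*)<0$, then $\gamma(x,y^*)>0$, so $y^*$ differs from $x$ and satisfies all three versions of (1).

(b) On $Y\times Z\times Z$, the function $\min_i(f_i(x+z')-f_i(y+z))$ has a Lipschitz constant polynomial in $nR$. Hence the three boxes can be replaced by grids, whose points have polynomial encoding length, in such a way that the max-min-max value changes by at most $\delta/3$. The assertion that the grid value is less than $\delta/2$ has the form $\forall y\,\exists z\,\forall z'$. □

## 3 Hardness of the Robust Counterpart

The vertices of the cube will represent subsets of a set of items. One objective will measure the profit of a subset and the others its weight. Moving from $x$ to a competitor $y$ changes the profits of the items and grants a small amount $\tau$ of extra capacity. Relation (1) then asks that every subset, at its new profit, be matched by a subset at the old profits that weighs at most $\tau$ more. The three quantifiers of a formula will correspond to $\tau$ and these two subsets.

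Since there are no constraints, $y$ can move in any direction. The main task is to choose $x$ so that relation (1) itself excludes all unintended moves.

### 3.1 A Quantified Subset Sum Problem

Consider Boolean variables divided into three blocks $\xi^1,\xi^2,\xi^3$, the first two of which may be empty. Let $\mathcal C$ be a nonempty list of clauses, each having one to three literals on distinct variables, such that every variable occurs in $\mathcal C$. A sublist $\varphi\subseteq\mathcal C$ defines the formula

$$\Phi:\qquad \exists\xi^1\ \forall\xi^2\ \exists\xi^3\colon\ \text{all clauses of }\varphi\text{ are satisfied}.$$

Deciding such formulas is $\Sigma_3^p$-complete, and it is $\Pi_2^p$-complete if the first block is empty [Sto76, Wra76]. Let $M$ be the number of variables plus $3|\mathcal C|$. The next lemma adapts the usual digit encoding for subset sum problems, see [GJ79].

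**Lemma 5.** *Let $1\le q\le2M$ and $C=10^{\lceil2M/q\rceil}$. From $\mathcal C$ and $q$ one can compute in polynomial time disjoint sets $U$ and $V\neq\emptyset$ of size $O(M)$, a vector $T\in\mathbb Z^q_+$, and vectors $c_j,\ell_j\in\mathbb Z^q_+$ for $j\in U\cup V$, with the following properties.*

*(a) $c(U)<C\mathbf 1<c_j<T$ for all $j\in V$, and $\ell_j=0$ for all $j\in U$.*

*(b) If $j\in U\cup V$, $J\subseteq U\cup V$ and $c(J)=c_j$, then $J=\{j\}$. In particular, $c_j\ne0$.*

*(c) $S\big(T+c(U\cup V)+\ell(V)\big)=O(qMC)$.*

*(d) From $\varphi\subseteq\mathcal C$ one can compute in polynomial time a set $F\subseteq V$ such that $\Phi$ is true if and only if*

$$\exists\alpha\in\mathbb Z^q\ \ \forall B\subseteq U\ \ \exists J\subseteq(U\cup V)\setminus F\colon\quad c(J)=T+c(B),\quad \ell(J)=\alpha. \tag{3}$$

*Proof.* Introduce three slack variables for each clause of $\mathcal C$, so that there are $M$ variables in total. Let $V$ consist of their $2M$ literals, and let $U$ contain one element $u_\xi$ for each universal variable $\xi$. For $J\subseteq U\cup V$ and $B\subseteq U$ consider the following equations, where brackets denote truth values.

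- For each variable $\xi$: $\ [\xi\in J]+[\neg\xi\in J]=1$.
- For each clause: exactly three among its literals and its three positive slack literals belong to $J$.
- For each universal variable $\xi$: $\ [u_\xi\in J]+2[\xi\in J]=1+[u_\xi\in B]$.

With $g_j$ denoting the column of $j$, the system reads $g(J)=g_0+g(B)$. It has at most $2M$ rows, and both sides always have entries in $\{0,\dots,6\}$. Let $F$ consist of the third positive slack literals of the clauses in $\varphi$.

The first equations say that $J\cap V$ is a truth assignment. The last ones say that a universal variable $\xi$ is true exactly if $u_\xi\in B$, and that $J\cap U=U\setminus B$. The clause equations can be met without using $F$ exactly if the assignment satisfies $\varphi$.

Split the rows into $q$ possibly empty groups of at most $\lceil2M/q\rceil$ rows, and read each group as a decimal number. This defines a linear map $\chi$. On vectors with entries in $\{0,\dots,9\}$ it is injective and has values in $\{0,\dots,C-1\}^q$. Put

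$$c_j=\chi(g_j)\ \ (j\in U),\qquad c_j=\chi(g_j)+2C\mathbf 1\ \ (j\in V),\qquad T=\chi(g_0)+2MC\mathbf 1 .$$

If $j$ is the positive literal of a variable in the first block, let $\ell_j$ be the image under $\chi$ of the unit vector of that variable's row. Put $\ell_j=0$ otherwise.

Properties (a) and (c) are immediate. The vector $c(J)$ determines both $|J\cap V|$ and $g(J)$. Thus $c(J)=T+c(B)$ is equivalent to the system above. As $\ell(J)$ encodes the assignment of the first block, (d) follows.

In (b) we obtain $g(J)=g_j$. The columns of $U$ are distinct unit vectors, which settles the case $j\in U$. If $j\in V$, then $J$ contains exactly one literal, and it belongs to the variable of $j$. The two literals of a variable differ in some clause row, so this literal is $j$. It follows that $J\cap U=\emptyset$. □

### 3.2 Construction of the Objective Function and the Candidate

We add $q+2$ items and put $N=U\cup V\cup\{t,b,r_1,\dots,r_q\}$ and $n=|N|$. The items in $U\cup V\cup\{t\}$ are called *light* and the others *heavy*. Let $L$ be the least integer with

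$$L\ge100,\qquad L\ge n,\qquad L>S\big(T+c(U\cup V)+\ell(V)\big),$$

and set

$$\mu=L^{-6},\qquad\rho=L^{-8},\qquad\theta=L^{-16}.$$

Define

$$c_t=T,\qquad c_b=T+C\mathbf 1,\qquad c_{r_i}=c_b+L(\mathbf 1+e_i),$$

as well as $\ell_t=-L\mathbf 1$ and $\ell_j=0$ for heavy $j$. The *weight* of an item is $w_j=c_j+\theta\ell_j$, and its *profit* is

$$p_j=\begin{cases}\rho S(w_j)-\frac{\rho\theta}{4}\,[j\in F\cup\{t\}]&\text{if $j$ is light},\\[2pt] p_t+\mu+\frac{\mu\rho}{2}S(w_j-w_t)&\text{if $j$ is heavy}.\end{cases}$$

Let $W$ be the $q\times n$ matrix with columns $w_j$. It does not depend on $\varphi$, and its entries lie in $[0,3L]$. The definitions give

$$\rho/2\le p_j\le\rho L\ \text{ for light }j,\qquad \mu\le p_j\le2\mu\ \text{ for heavy }j, \tag{4}$$

$$\|w(I)-c(I)\|_\infty\le\theta L\quad\text{for all }I\subseteq N. \tag{5}$$

A set $I$ of light items satisfies $|p(I)-\rho S(c(I))|\le2\rho\theta L^2<\rho/2$. Therefore, for two sets of light items,

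$$c(J)\le c(I)\ \text{ and }\ c(J)\ne c(I)\quad\Longrightarrow\quad p(J)<p(I). \tag{6}$$

The perturbation set, the candidate and the objective function are

$$Z=[-\tfrac12,\tfrac12]^n,\qquad x=\tfrac12\,p,\qquad f^\kappa(v)=\big(\|v\|^2,\ \kappa\|v\|^2\mathbf 1-Wv\big)\in\mathbb R^{1+q},$$

where $\kappa\in[0,3L]$ is arbitrary. For $\kappa>0$, up to positive factors and additive constants, this is (LOC) with the sites $0$ and $W^\top e_i/(2\kappa)$, $i=1,\dots,q$. For $\kappa=3L$ the sites lie in $[0,\frac12]^n$ and are clustered.

The sets $B\cup\{t\}$ will pose the subset sum questions in (3). The items $r_i$ allow a competitor to gain capacity. The item $b$ makes all other sets whose profit increases in the process easy to match.

For a competitor $y$ we use the notation

$$d=y-x,\qquad\tau=Wd,\qquad\sigma=\|x\|^2-\|y\|^2,$$

$$G(z,z')=\|x+z'\|^2-\|y+z\|^2,\qquad H(z,z')=\tau-W(z'-z).$$

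Then

$$f^\kappa(x+z')-f^\kappa(y+z)=\big(G(z,z'),\ \kappa G(z,z')\mathbf 1+H(z,z')\big). \tag{7}$$

For $I\subseteq N$, let $z_I$ be the vertex with entries $\frac12$ on $I$ and $-\frac12$ elsewhere. With

$$\Delta(I)=\|y+z_I\|^2-\|x+z_I\|^2=-\sigma+2d(I)-d(N) \tag{8}$$

we have

$$G(z_I,z_J)=p(J)-p(I)-\Delta(I),\qquad H(z_I,z_J)=\tau-w(J)+w(I). \tag{9}$$

Both directions of the reduction rest on one identity. Put $\eta_j=p_j-\frac{\mu\rho}2S(w_j)$. For light items, $0\le\eta_j\le\rho L$. All heavy items have the same value $\eta:=\eta_t+\mu\le2\mu$. Substituting into $-\sigma=\|d\|^2+\langle p,d\rangle$ yields

$$\mu d_t=\sigma+\|d\|^2+\frac{\mu\rho}{2}S(\tau)+\eta\,d(N)+\sum_{j\in U\cup V}(\eta_j-\eta)d_j. \tag{10}$$

### 3.3 From a Competitor to a Truth Assignment

**Proposition 6.** *Let $\kappa\in[0,3L]$. If some $y\neq x$ satisfies $f^\kappa_Z(y)\subseteq f^\kappa_Z(x)-K$, then* (3) *holds.*

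*Proof.* By (7), the hypothesis is preserved when $\kappa$ increases. We may therefore take $\kappa=3L$. By Lemma 3, every $I\subseteq N$ then has a *cover*, by which we mean a set $J\subseteq N$ with

$$G:=G(z_I,z_J)\ge0,\qquad E:=\kappa G\mathbf 1+\tau-w(J)+w(I)\ge0. \tag{11}$$

*Step 1: covers respect the integer weights.* Comparing the maxima of the first objective over $\{y\}+Z$ and $\{x\}+Z$, and using $\|x\|_1\le\mu L$, we get

$$\|y\|^2+\|y\|_1\le\|x\|^2+\|x\|_1\le2\mu L .$$

Hence $\|d\|_1\le3\mu L$, $\|\tau\|_\infty\le9\mu L^2$, and $G\le\|x\|^2+\|x\|_1+\|y\|_1\le4\mu L$. By (5) and (11), every entry of the integer vector $c(J)-c(I)$ is at most $21\mu L^2+2\theta L<1$. Thus

$$c(J)\le c(I)\quad\text{whenever $J$ covers $I$}. \tag{12}$$

*Step 2: bounds on $d$.* We claim that $\Delta(I)\le0$ for $I=\emptyset$, $I=N$, $I=\{j\}$ and $I=N\setminus\{j\}$, where $j\in U\cup V$. By (9) and (11), it suffices to show $p(J)\le p(I)$ for a cover $J$.

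For $I=\emptyset$, (12) gives $J=\emptyset$. For $I=N$ the inequality holds because profits are positive.

For $I=\{j\}$ we have $c(J)\le c_j<T$, so $J\subseteq U\cup V$. By Lemma 5(b), either $J=\{j\}$ or (6) applies.

For $I=N\setminus\{j\}$, the set $J'=N\setminus J$ satisfies $c(J')\ge c_j$, and we need $p(J')\ge p_j$. If $J'$ contains a heavy item, this follows from (4). Otherwise either $J'=\{j\}$, or $c(J')\ne c_j$ by Lemma 5(a),(b), and then (6) applies.

This proves the claim. By (8), it says that $|d(N)|\le\sigma$ and $|2d_j-d(N)|\le\sigma$. Consequently,

$$\sigma\ge0,\qquad|d(N)|\le\sigma,\qquad|d_j|\le\sigma\quad(j\in U\cup V). \tag{13}$$

*Step 3: extra capacity raises the profit of $t$.* By (13), the last two terms of (10) together have modulus at most $2\mu L\sigma$. Hence

$$2d_t\ge(2/\mu-4L)\sigma+2\|d\|^2/\mu+\rho S(\tau).$$

Let $B\subseteq U$ and $I=B\cup\{t\}$. From (8) and (13) we get $\Delta(I)\ge2d_t-2L\sigma$. Since $2/\mu\ge6L$ and $d\ne0$, it follows that

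$$\Delta(I)>\rho S(\tau). \tag{14}$$

*Step 4: decoding.* Let $J$ cover $I=B\cup\{t\}$. By (12), $c(J)\le T+c(U)<c_b$, so all items of $J$ are light. With $\nu=|J\cap(F\cup\{t\})|$ we have

$$p(J)-p(I)=\rho S\big(w(J)-w(I)\big)+\tfrac{\rho\theta}4(1-\nu).$$

Insert $w(J)-w(I)=\tau+\kappa G\mathbf 1-E$ and use (9) and (14). This gives

$$(1-\rho q\kappa)\,G+\rho S(E)<\tfrac{\rho\theta}4(1-\nu).$$

As $\rho q\kappa\le\frac12$, the left side is nonnegative. Therefore $\nu=0$, that is, $J\subseteq(U\cup V)\setminus F$. Moreover, $0\le E<\frac\theta4\mathbf 1$ and $0\le\kappa G<\frac32L\rho\theta<\frac\theta4$. Hence $\|w(J)-w(I)-\tau\|_\infty<\theta/4$, which reads

$$\big\|c(J)-T-c(B)+\theta\big(\ell(J)+L\mathbf 1\big)-\tau\big\|_\infty<\theta/4 .$$

The integer vector $c(J)-T-c(B)$ thus has maximum norm less than $\theta/4+2\theta L+9\mu L^2<1$, and so it vanishes. What remains is $\|\ell(J)+L\mathbf 1-\tau/\theta\|_\infty<\frac14$. This determines the integer vector $\alpha=\ell(J)$ from $\tau$ alone, independently of $B$. Hence (3) holds. □

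### 3.4 From a Truth Assignment to a Competitor

**Proposition 7.** *If* (3) *holds, then there is $y\ne x$ such that for every $z\in Z$ some $z'\in Z$ satisfies*

$$G(z,z')\ge L^{-31}\qquad\text{and}\qquad H(z,z')\ge L^{-31}\mathbf 1. \tag{15}$$

*In particular, $f_Z^\kappa(y)\subseteq f_Z^\kappa(x)-\operatorname{int}(K)$ for all $\kappa\ge0$.*

*Proof.* The last assertion follows from (15) and (7).

*Step 1: the competitor.* Take $\alpha$ from (3). Then $\alpha\ge0$ and $S(\alpha)<L$. Put $\tau^*=\theta\big(\alpha+(L+\frac1{8L})\mathbf 1\big)$ and

$$d_t=\frac\rho2\Big(S(\tau^*)+\frac\theta8\Big),\qquad \beta=\frac{\theta\big(L+\frac1{8L}-S(\alpha)\big)+d_t(C+\theta L)}{q+1},$$

$$d_{r_i}=\frac{\theta\alpha_i+\beta}L,\qquad d_b=-d_t-\sum_id_{r_i},\qquad d_j=0\quad(j\in U\cup V).$$

Let $y=x+d$. We have $0<2d_t\le\rho\theta L^2=\theta L^{-6}$ and $\beta\ge0$. Furthermore, $L\sum_id_{r_i}\le\theta S(\alpha)+(q+1)\beta\le2\theta L$. Thus $d(N)=0$, the only negative entry of $d$ is $d_b$, and $\|d\|_\infty=|d_b|\le3\theta$.

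Since $w_b-w_t=(C+\theta L)\mathbf 1$ and $w_{r_i}-w_b=L(\mathbf 1+e_i)$,

$$\tau=Wd=\theta\alpha+\big(\theta S(\alpha)+(q+1)\beta-d_t(C+\theta L)\big)\mathbf 1=\tau^*.$$

Using $\|d\|\le\|d\|_1\le6\theta$, we obtain from (10) and (8)

$$\sigma=\frac{\mu\rho\theta}{16}-\|d\|^2\ge\frac{L^{-30}}{16}-36L^{-32}\ge L^{-31},\qquad \Delta(I)=2d(I)-\sigma\le6\theta-\sigma. \tag{16}$$

*Step 2: vertices.* To each $I\subseteq N$ we assign a set $J$ with $G(z_I,z_J)\ge\sigma$. There are three types.

*Type A: $b\in I$ or $I\subseteq U\cup V$.* Then $d(I)\le0$. The choice $J=I$ gives $G\ge\sigma$ and $H=\tau\ge\frac\theta{8L}\mathbf 1$.

*Type B: $I=B\cup\{t\}$ with $B\subseteq U$.* Take $J$ from (3). Then $w(J)-w(I)=\theta(\alpha+L\mathbf 1)$, so $H=\frac\theta{8L}\mathbf 1$. Moreover,

$$p(J)-p(I)=\rho S(\tau)-\frac{\rho\theta q}{8L}+\frac{\rho\theta}4\ge2d_t=\Delta(I)+\sigma,$$

so $G\ge\sigma$.

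*Type C: all other sets.* Here $b\notin I$. If $I$ contains $t$ and some $j\in V$, put $J=(I\setminus\{t,j\})\cup\{b\}$. Then

$$c(J)-c(I)=C\mathbf 1-c_j\le-\mathbf 1,\qquad p(J)-p(I)\ge\mu-2\rho L\ge\rho/4 .$$

Otherwise $I$ misses some $j\in V\cup\{t\}$. It also contains some $r_i$, because it is not of type A or B. Put $J=(I\setminus\{r_i\})\cup\{b,j\}$. Then

$$c(J)-c(I)=c_j-L(\mathbf 1+e_i)\le-\mathbf 1,\qquad p(J)-p(I)=p_j-\tfrac{\mu\rho}2L(q+1)\ge\rho/4 .$$

In both cases, (5), (9) and (16) give $G\ge\rho/4-6\theta+\sigma\ge\sigma$ and $H\ge\frac12\mathbf 1$.

*Step 3: arbitrary perturbations.* Let $z\in Z$, let $z_I$ be a nearest vertex, and put $s=\|z-z_I\|_1$ and $s_0=\theta L^{-3}$. Every coordinate of $z$ is within $\frac12$ of the corresponding coordinate of $z_I$, so $\|z_I\|^2-\|z\|^2\ge s/2$. Since $\|y\|_\infty\le\frac18$, we have

$$\|y+z\|^2\le\|y+z_I\|^2-s/4,\qquad\|W(z-z_I)\|_\infty\le3Ls. \tag{17}$$

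We distinguish four cases.

(i) *$s\ge L^{-4}$.* Take $z'=z_\emptyset$. Then $H\ge\tau$ because $W$ is nonnegative. By (4), (9), (16) and (17),

$$G\ge s/4-p(I)-\Delta(I)\ge L^{-4}/4-2L^{-5}-6\theta+\sigma\ge\sigma .$$

(ii) *$s<L^{-4}$ and $I$ is of type C.* Take $z'=z_J$ with $J$ from Step 2. By (17), $G\ge\sigma$ and $H\ge(\frac12-3L^{-3})\mathbf 1$.

(iii) *$s\le s_0$ and $I$ is of type A or B.* Again take $z'=z_J$. Then $G\ge\sigma$ and $H\ge(\frac\theta{8L}-3Ls_0)\mathbf 1\ge\frac\theta{16L}\mathbf 1$.

(iv) *$s_0<s<L^{-4}$ and $I$ is of type A or B.* Take $z'=z+\frac{s_0}s(z_I-z)\in Z$. Then $H\ge\tau-3Ls_0\mathbf 1\ge\frac\theta{16L}\mathbf 1$. Each coordinate of $x+z$ has modulus at least $\frac14$ and the sign of the corresponding coordinate of $z_I$. Hence

$$\|x+z'\|^2-\|x+z\|^2\ge2\langle x+z,z'-z\rangle\ge s_0/2 .$$

For types A and B we have $d(I)\le d_t$, and therefore

$$\|y+z\|^2-\|x+z\|^2=\Delta(I)+2\langle d,z-z_I\rangle\le\theta L^{-6}-\sigma+6\theta L^{-4}\le s_0/2-\sigma .$$

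Subtracting gives $G\ge\sigma$.

In all four cases (15) holds. □

### 3.5 Two Objective Functions

We can now prove the main result.

**Theorem 8.** *There are rational points $a_m\in[0,\frac12]^{n(m)}$, $m\ge1$, computable in time polynomial in $m$ and satisfying $\|a_m\|_\infty\ge\frac13$, with the following property. Let $\Omega=\mathbb R^{n(m)}$ and $Z=[-\frac12,\frac12]^{n(m)}$. Given $m$ in unary and a rational point $x$, deciding whether $x$ is decision robust [weakly/·/strictly] efficient is*

*(a) $\Pi_3^p$-complete for $f(v)=(\|v\|^2,\ \|v-a_m\|^2)$;*

*(b) $\Pi_3^p$-hard for $f(v)=(\|v\|^2,\ \|v-\lambda_ma_m\|^2)$, for every sequence $\lambda_m\ge1$;*

*(c) $\Pi_3^p$-hard for $f(v)=(\|v\|^2,\ -\langle a_m,v\rangle)$.*

For each $m$ the optimization problem is fixed, and only the point to be tested varies. Part (b) allows the tolerance to be arbitrarily small relative to the distance between the sites.

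*Proof.* Take three blocks of $m$ variables, and let $\mathcal C$ list all $O(m^3)$ clauses with one to three literals on distinct variables. Apply Lemma 5 and the construction of Section 3.2 with $q=1$, and put $a_m=W^\top/(6L)$. This point depends only on $m$. It lies in $[0,\frac12]^n$, and its coordinate $r_1$ is at least $\frac13$.

After adding unused variables, any formula $\Phi$ is given by a sublist $\varphi\subseteq\mathcal C$ for some $m$. The corresponding point $x$ is computable in polynomial time. The three objective functions are equivalent to $f^\kappa$ with $\kappa=3L$, $\kappa=3L/\lambda_m$ and $\kappa=0$, respectively.

If $\Phi$ is false, then $x$ is decision robust strictly efficient by Proposition 6. If $\Phi$ is true, then $x$ is not decision robust weakly efficient by Proposition 7. This proves hardness for all three notions. Membership in (a) follows from Proposition 4(a). □

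**Remark 9.** *Choosing $q=k-1$ gives $\Pi_3^p$-hardness of* (LOC) *for every fixed $k\ge2$. Furthermore, comparing two given decisions by* (1) *is already $\Pi_2^p$-hard for $k=2$. Indeed, let the first block be empty, so that $\alpha=0$. The point $y$ in the proof of Proposition 7 can then be computed without knowing whether $\Phi$ is true, and by Propositions 6 and 7 it satisfies* (1) *if and only if $\Phi$ is true.*

## 4 Relationship to Results in the Literature

We first compare Theorem 8 with what is known for other robust problems. We then turn to the deterministic reformulations on which most solution methods for set-based robustness rely.

### 4.1 Relationship to Other Robust Optimization Problems

For a single objective of (LOC), the worst case, called robust regularization in [LP09], is explicit:

$$\max_{z\in Z}\|x+z-a\|^2=\|x-a\|^2+2\varepsilon\|x-a\|_1+n\varepsilon^2 .$$

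A convex combination of the objectives is again a squared distance plus a constant. So all weighted sum problems are trivial, and the objective-wise worst case of [KL12] is an explicit convex multiobjective problem. The hardness in Theorem 8 comes from comparing outcome sets. Since decision uncertainty is a special case of parameter uncertainty [EKS17, Proposition 26], the theorem also gives hardness for the concept of [EIS14] with convex quadratic objectives.

The closest complexity results that we know concern single-objective robust optimization with recourse, where $\Sigma_3^p$-hardness is proven in [GLW22, GW24, PKGH26]. In those results the recourse decision is discrete, and constraints are available to encode the formula. For bilevel knapsack problems on the second level, see [CCLW14]. In Theorem 8 all variables are continuous and there are no constraints. The formula is carried by the tested point alone.

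### 4.2 Relationship to Deterministic Reformulations

Scalarization methods [EIS14, BF17] and epigraphical reformulations [EQ22] obtain robust solutions as projections of solutions of auxiliary problems. These may have free parameters, additional variables, many objectives, and constraints that must hold in all scenarios. The next definition describes such schemes when their size and bit precision are polynomial.

**Definition 10.** *Let $\mathcal E_m$ be the set of decision robust [weakly/·/strictly] efficient solutions of the $m$-th problem in Theorem 8(a). A* compact reformulation *consists, for all $m$ and $s$, of Boolean circuits of size polynomial in $m+s$ that compute from bit strings $\lambda,v,u$ a rational vector $g(\lambda,v)$, a truth value $Q(\lambda,v,u)$ and a rational point $\pi(v)$, subject to the following requirement. A point $x$ of encoding length at most $s$ lies in $\mathcal E_m$ if and only if $x=\pi(v)$ for some $\lambda$ and some efficient solution $v$ of*

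$$\min_v\ \{\,g(\lambda,v)\mid Q(\lambda,v,u)\text{ holds for all }u\,\}.$$

No bound is imposed on the effort needed to find the circuits. One may also use weakly or strictly efficient solutions of the auxiliary problem.

**Corollary 11.** *If a compact reformulation exists, then the polynomial hierarchy collapses.*

*Proof.* The condition on $x$ says that there exist $\lambda,v$ such that for all $u,v'$ there exists $u'$ with the following properties: $\pi(v)=x$, $Q(\lambda,v,u)$ holds, and either $v'$ does not dominate $v$ with respect to $g(\lambda,\cdot)$ or $Q(\lambda,v',u')$ fails. With the circuits as advice, this is a $\Sigma_3^p$ predicate. Theorem 8 therefore gives $\Pi_3^p\subseteq\Sigma_3^p/\mathrm{poly}$. By [Yap83], this inclusion implies $\Sigma_5^p=\Pi_5^p$. □

The proof needs hardness for the third level, because projected efficient sets of problems with universally quantified constraints already have three quantifiers.

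## 5 Results for Approximate Solutions

The instances in Theorem 8 contain exponentially fine data. We show that such precision is the only obstacle when $k$ is fixed, whereas for growing $k$ the hardness persists with small integers.

### 5.1 A Fixed Number of Objectives

The algorithm combines rounding and dynamic programming as for the knapsack problem [IK75] with a grid over a few nonconvex directions as in [Vav92]. It works because the margin is concave in $y$ once the $k$ numbers $\langle a^i,y\rangle$ are fixed.

**Theorem 12.** *Consider* (LOC) *with a rational polyhedron $\Omega$ given by inequalities. For $x\in X$ and $0<\delta\le1$, one can compute $\Gamma(x)$ up to an error of $\delta/2$, and a point $y\in X$ with*

$$f_Z(y)\subseteq f_Z(x)-K\qquad\text{and}\qquad\Gamma(y)\le\delta,$$

*in time $(nR/\delta)^{O(k)}$ times a polynomial in the input length.*

*Proof.* An inequality $\langle c,v\rangle\le c_0$ of $\Omega$ becomes $\langle c,v\rangle\le c_0-\varepsilon\|c\|_1$ for $X$. So $X\cap Y$ is an explicit rational polytope. Let $A$ be the matrix with rows $-2(a^i)^\top$ and columns $A_j$. Then

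$$\gamma(x,y)=\min_{z\in Z}\max_{z'\in Z}\Big(\|x+z'\|^2-\|y+z\|^2+\min_i\big(Az'-Az-A(y-x)\big)_i\Big).$$

Put $h=\delta/(84n^2R)$. Let $Z_h$ be the grid obtained by dividing each factor of $Z$ into $\lceil2\varepsilon/h\rceil$ equal parts. Let $A_h(z)$ be the sum of the vectors $A_jz_j$ after each entry has been rounded down to a multiple of $h$. For $u,\zeta\in h\mathbb Z^k$ define

$$P_u(\zeta)=\max_{z'\in Z_h}\Big(\|x+z'\|^2+\min_i\big(A_h(z')-\zeta-u\big)_i\Big),$$

$$\gamma_u(y)=\min_{z\in Z_h}\Big(P_u\big(A_h(z)\big)-\|y+z\|^2\Big)-\|A(y-x)-u\|_\infty .$$

The function $\gamma_u$ is concave. For $y\in Y$, moving $z$ and $z'$ to nearest grid points changes the expression in $\gamma(x,y)$ by at most $18n^2Rh$, and the rounding changes it by at most $nh$. Replacing $A(y-x)$ by $u$ changes it by at most $\|A(y-x)-u\|_\infty$. Hence, for $y\in Y$,

$$\gamma_u(y)\le\gamma(x,y)+\tfrac\delta4\ \text{ for all }u,\qquad \gamma_u(y)\ge\gamma(x,y)-\tfrac\delta4\ \text{ if }\|A(y-x)-u\|_\infty\le h. \tag{18}$$

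As $\|A(y-x)\|_\infty\le10n^2R^2$ on $Y$, only $(nR/\delta)^{O(k)}$ vectors $u$ are needed.

The partial sums defining $A_h$ also take only $(nR/\delta)^{O(k)}$ values. Given $v$, dynamic programming over the coordinates computes

$$\max\{\|v+z\|^2\mid z\in Z_h,\ A_h(z)=\zeta\}$$

and a maximizer for every attainable $\zeta$. The tables for $v=x$ and $v=y$ yield $\gamma_u(y)$ and a supergradient. With such an oracle, the ellipsoid method maximizes a concave function over a rational polytope to any prescribed additive accuracy in oracle-polynomial time [GLS88].

Maximize each $\gamma_u$ over $X\cap Y$ up to $\delta/4$. Let $\hat\gamma$ be the best value found, attained at $\hat y$. By (18),

$$\Gamma(x)-\tfrac\delta2\le\hat\gamma\le\gamma(x,\hat y)+\tfrac\delta4\le\Gamma(x)+\tfrac\delta4 .$$

If $\hat\gamma\le\delta/4$, then $\Gamma(x)\le\delta$ and we return $y=x$. Otherwise $\gamma(x,\hat y)>0$ and we return $y=\hat y$. In that case (2) gives $\Gamma(\hat y)\le\Gamma(x)-\gamma(x,\hat y)\le\delta$. □

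### 5.2 A Growing Number of Objectives

We use the Exponential Time Hypothesis in the following form, which is equivalent to the usual one by [IPZ01]: there is $c>0$ such that 3-SAT cannot be decided in time $O(2^{cs})$, where $s$ is the number of variables plus the number of clauses.

**Theorem 13.** *Consider the promise problem of distinguishing $\Gamma(x)=0$ from $\Gamma(x)\ge1$ for* (LOC) *with $\Omega=\mathbb R^n$, where $\varepsilon$ and all coordinates of $x$ and of the sites are integers of modulus at most $R$.*

*(a) It is $\Pi_3^p$-complete, even if $k\le n$ and $R$ is bounded by a fixed polynomial in $n$.*

*(b) Under the Exponential Time Hypothesis, it cannot be solved in time $\psi(k)\,(nR)^{o(k)}$ for any function $\psi$.*

Theorem 12 solves this problem in time $(nR)^{O(k)}$, so the order of its exponent is optimal under the hypothesis.

*Proof.* Apply the construction with $\mathcal C=\varphi$, $k=q+1$ and $\kappa=3L$, after deleting unused variables. By (7), the differences of the squared distances are $G$ and $G+H_i/\kappa$. Hence $\Gamma(x)=0$ if $\Phi$ is false, and $\Gamma(x)\ge L^{-31}$ if $\Phi$ is true.

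Multiply the sites, $x$ and $Z$ by $24L^{30}$. All data become integers of modulus at most $R=12L^{30}$. The gap is multiplied by $(24L^{30})^2$, so it is either zero or at least one. By Lemma 5,

$$n=O(M),\qquad L=O\big(qM\,10^{2M/q}\big).$$

(a) For $q=2M$ we get $L=O(M^2)$ and $n\ge 2M+2$. This proves hardness. Membership is Proposition 4(b).

(b) Let the first two blocks be empty, so that $\Phi$ is an instance of 3-SAT with $M\le3s$. For fixed $q$ we have $nR\le10^{60M/q}M^{O(1)}$. An algorithm with the stated running time would therefore decide $\Phi$ in time $2^{c_qs}$ times a polynomial in $s$, where $c_q\to0$ as $q\to\infty$. A sufficiently large fixed $q$ contradicts the hypothesis. □

The following table collects the results for (LOC).

| Number of objectives | Exact recognition | Accuracy $\delta$, with $R/\delta$ polynomially bounded |
|---|---|---|
| fixed $k\ge2$ | $\Pi_3^p$-hard; complete for clustered sites | polynomial time |
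| $k$ part of the input | $\Pi_3^p$-hard; complete for clustered sites | $\Pi_3^p$-complete |

## 6 Conclusions

For linear objectives, a polyhedral feasible set and a cube of perturbations, decision robust efficiency can be tested by linear programming, as follows from [EKS17]. With one linear objective and the squared norm, or with two Euclidean distances, the test is $\Pi_3^p$-hard even without constraints. Strong convexity, separability and a small relative tolerance thus do not lead to an exact polynomial method, unless the polynomial hierarchy collapses. For location problems with a fixed number of objectives and polynomially bounded $R/\delta$, any given decision can nevertheless be improved to one of gap at most $\delta$ in polynomial time.

Several questions remain open. We have not shown that exact recognition belongs to $\Pi_3^p$ for sites that are not clustered. Our hard points lie close to one site, and the proof does not address points near the middle of the nominal efficient set. Finally, the reduction uses the vertices of the cube, so it does not determine the complexity for two convex quadratic objectives with an ellipsoidal perturbation set.

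## References

[BF17] R. Bokrantz and A. Fredriksson. Necessary and sufficient conditions for Pareto efficiency in robust multiobjective optimization. *European Journal of Operational Research*, 262(2):682–692, 2017.

[CCLW14] A. Caprara, M. Carvalho, A. Lodi, and G. J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. *SIAM Journal on Optimization*, 24(2):823–838, 2014.

[EIS14] M. Ehrgott, J. Ide, and A. Schöbel. Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research*, 239:17–31, 2014.

[EKS17] G. Eichfelder, C. Krüger, and A. Schöbel. Decision uncertainty in multiobjective optimization. *Journal of Global Optimization*, 69(2):485–510, 2017. Statement numbers refer to Preprint M 16/06, TU Ilmenau, 2016.

[ENR20] G. Eichfelder, J. Niebling, and S. Rocktäschel. An algorithmic approach to multiobjective optimization with decision uncertainty. *Journal of Global Optimization*, 77:3–25, 2020.

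[EQ22] G. Eichfelder and E. Quintana. Set-based robust optimization of uncertain multiobjective problems via epigraphical reformulations. arXiv:2212.14018, 2022.

[EQR22] G. Eichfelder, E. Quintana, and S. Rocktäschel. A vectorization scheme for nonconvex set optimization problems. *SIAM Journal on Optimization*, 32(2):1184–1209, 2022.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[GLW22] M. Goerigk, S. Lendl, and L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022.

[GW24] C. Grüne and L. Wulf. On the complexity of recoverable robust optimization in the polynomial hierarchy. arXiv:2411.18590, 2024.

[IK75] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

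[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[KL12] D. Kuroiwa and G. M. Lee. On robust multiobjective optimization. *Vietnam Journal of Mathematics*, 40(2&3):305–317, 2012.

[LP09] A. S. Lewis and C. H. J. Pang. Lipschitz behavior of the robust regularization. *SIAM Journal on Control and Optimization*, 48(5):3080–3105, 2009.

[PKGH26] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[Sto76] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[Vav92] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311, 1992.

[Wra76] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.

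[Yap83] C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, 26:287–300, 1983.
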